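\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\newcommand\X{\mathcal{X}}
\newcommand\Z{\mathcal{Z}}
\newcommand\F{\mathcal{F}}
\newcommand\E{\mathbb{E}}
\newcommand\R{\mathbb{R}}
\newcommand\pp{\mathbf{P}}
\newcommand\one{\mathbf{1}}
\newcommand\fhat{\widehat{f}}
\newcommand\Pemp{\widehat{P}}
\newcommand\Pave{\bar{P}}
\newcommand\vcdim{\mathrm{VCdim}}
\newcommand\ldim{\mathrm{Ldim}}
\newcommand\hole{\mathrm{hole}}
\newcommand\supp{\operatorname{supp}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\begin{document}
\title{On Learnability under Markov Random Fields}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Dawid and Tewari showed that a function class is learnable under arbitrary stochastic processes, with each observation conditioned on its past, exactly when it is online learnable. We ask whether this equivalence extends to networks, where each observation is conditioned on all the others. We show that it holds on no sequence of graphs. If the Lov\'asz number of the complement graph is linear in the number of sites, not even two functions can be learned. If it is sublinear, halfspaces can be learned. On some graphs both implications fail together: halfspaces are learnable, but a class of Littlestone dimension at most ten is not. The lower bounds apply to all randomized and improper rules.
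\end{abstract}

\section{Introduction}

Most guarantees for learning from dependent data require the dependence to be weak. A notable exception is due to Dawid and Tewari \cite{DT}. They score a classifier by its average loss under the conditional law of each observation given the earlier ones, and they compare it with the function that is best in hindsight for those same laws. No assumption on the process is then needed. The learnable classes are precisely those of finite Littlestone dimension.

Data on a network have no past and future. Their standard model is a Markov random field, and the conditional law that describes a site is its law given all other sites \cite{Besag}. The criterion of Dawid and Tewari makes sense for these laws without further change. Since their theorem tolerates arbitrary dependence, one might hope that it extends, at least to graphs that are not too dense.

The aim of this paper is to find out how far such an extension can go, with no restriction on the strength of the interactions. After recalling the known results in Section~\ref{sec:known}, we define learnability under random fields in Section~\ref{sec:fields}. There we determine, on every graph and up to a constant depending on the class, the minimax rate of every finite class (Theorems~\ref{thm:ising} and~\ref{thm:finite}). We also show that halfspaces are learnable whenever any nontrivial class is (Theorem~\ref{thm:half}).

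Section~\ref{sec:little} contains our main example (Theorem~\ref{thm:main}). It is a class of small Littlestone dimension that cannot be learned on any graph in which all large sets of sites are joined to one another. On suitable graphs this reverses the order of difficulty found in time: halfspaces are easy and an online learnable class is impossible (Corollary~\ref{cor:main}). Section~\ref{sec:fixed} shows that the difficulty comes entirely from choosing the comparator in hindsight, and Section~\ref{sec:reg} treats regression. The lower bounds are proved in the appendices.

\subsection{Related Work}

The closest work on networks is that of Dagan et al.\ \cite{DDDJ}, who bound the marginal risk under Dobrushin-type conditions of weak dependence. Parameter estimation from one sample of a field has a large literature, which restricts the interactions or the graph \cite{Chatterjee,DDDK,GKK}. Chromatic number bounds are known for dependency graphs, in which non-adjacent variables are independent \cite{Janson,Usunier}. That is a different model from ours, where non-adjacent sites can be strongly correlated. For data ordered in time, the best general rate in the setting of \cite{DT} comes from \cite{Alon21}, and Voitovych et al.\ \cite{VSGR} recover VC-type regret bounds when the process can be simulated. We know of no earlier lower bounds for the criterion studied here.

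Several of our tools are borrowed. Conditioning on the complement of an independent set is Besag's coding method \cite{Besag}, and Theorem~\ref{thm:coding} is a routine application of it. The orthogonality of conditionally centered terms at non-adjacent sites is classical \cite{CJ}. The graph parameter $L(G)$ below goes back to a question of Lov\'asz; see \cite{Alon94,BLS}. Our Ising lower bound conditions on a Gaussian measurement, as in stochastic localization \cite{EM}. The proof for halfspaces uses random sampling in the manner of Clarkson \cite{Clarkson}.

Coset complexes of finite groups were used for learning lower bounds by Brukhim et al.\ \cite{BCDMY}, building on \cite{JS}. Finite groups in which generators can be deleted consistently appear in \cite{ABO}. Our group must also obey prescribed commutation relations, and we construct it directly. The way we hide labels is a form of replicated secret sharing \cite{ISN}.

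\section{Preliminaries}

Inputs lie in a standard Borel space $\X$, and $\Z=\X\times\{\pm1\}$. A class $\F$ is a set of functions $\X\to\{\pm1\}$, on which we impose the usual measurability conventions. For a distribution $P$ on $\Z$, let $\ell(P,f)=P\{(x,y):f(x)\ne y\}$. The empirical distribution of a sample $Z_1,\dots,Z_n$ is $\Pemp$, and $Z_{-t}$ is the sample with $Z_t$ removed. A \emph{rule} maps a sample to a classifier. It may be randomized, and its output need not belong to $\F$. Empirical risk minimization (ERM) returns a minimizer of $\ell(\Pemp,\cdot)$ over $\F$.

Throughout, $G$ is a graph on $[n]=\{1,\dots,n\}$, and its vertices are called \emph{sites}. Its chromatic number is $\chi(G)$. We write $\hole(G)$ for the largest $k\ge0$ such that there are two disjoint sets of $k$ sites with no edge between them.

An \emph{orthonormal representation} of $G$ is a family of unit vectors $u_1,\dots,u_n$ with $u_s\perp u_t$ whenever $s\ne t$ are non-adjacent. Maximizing over such families, and over unit vectors $e$, put
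\[
L(G)=\max\Big\|\sum_t u_t\Big\|,\qquad \bar\vartheta(G)=\max\sum_t\langle e,u_t\rangle^2 .
\]
The second quantity is the Lov\'asz number of the complement of $G$, and it is at most $\chi(G)$ \cite{Lovasz}. We have
\begin{equation}\label{eq:sandwich}
\max\{\sqrt n,\bar\vartheta(G)\}\le L(G)\le\sqrt{n\,\bar\vartheta(G)} .
\end{equation}
For the left side, use an orthonormal basis, or choose the signs of the $u_t$ so that $\langle e,u_t\rangle\ge0$. The right side is the Cauchy--Schwarz inequality. In particular, $L(G)=o(n)$ if and only if $\bar\vartheta(G)=o(n)$.

\section{Learnability in the IID and Process Settings}\label{sec:known}

We write $\vcdim$ and $\ldim$ for the VC and Littlestone dimensions. Always $\vcdim(\F)\le\ldim(\F)$. Under iid sampling, $\F$ is learnable exactly when $\vcdim(\F)<\infty$. We will use the following standard consequence of symmetrization and chaining \cite{VW}. If $Z_1,\dots,Z_m$ are independent, not necessarily identically distributed, and $\mathcal A$ is a family of sets of VC dimension $\nu\ge1$, then
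\begin{equation}\label{eq:vc}
\E\sup_{A\in\mathcal A}\Big|\sum_{i=1}^m\big(1_A(Z_i)-\Pr(Z_i\in A)\big)\Big|\le C\sqrt{\nu m}.
\end{equation}
Here and below, $C$ denotes an absolute constant.

A class is online learnable exactly when $\ldim(\F)<\infty$. If a deterministic online algorithm makes at most $M$ mistakes on every sequence labeled by a member of $\F$, then $\ldim(\F)\le M$ \cite{Littlestone}. Halfspaces have infinite Littlestone dimension, already on the line.

For a process, let $P_t$ be the law of $Z_t$ given $Z_1,\dots,Z_{t-1}$. Let $\Pave=\frac1n\sum_tP_t$, and consider the expected excess risk
\begin{equation}\label{eq:excess}
\E\Big[\ell(\Pave,\fhat)-\inf_{f\in\F}\ell(\Pave,f)\Big].
\end{equation}

\begin{theorem}[Dawid and Tewari \cite{DT}]\label{thm:DT}
There are rules with values in $\F$ for which \eqref{eq:excess} tends to zero uniformly over all processes if and only if $\ldim(\F)<\infty$. In that case ERM achieves $O(\sqrt{\ldim(\F)/n})$.
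\end{theorem}

\section{Learnability under Markov Random Fields}\label{sec:fields}

From now on, $P_t$ is the law of $Z_t$ given $Z_{-t}$, and again $\Pave=\frac1n\sum_tP_t$. A law $\pp$ on $\Z^n$ is \emph{Markov on $G$} if each $P_t$ depends only on the observations at the neighbors of $t$. The minimax value is
\[
V_G(\F)=\inf_{\fhat}\ \sup_{\pp\text{ Markov on }G}\ \E\Big[\ell(\Pave,\fhat)-\inf_{f\in\F}\ell(\Pave,f)\Big].
\]
The rule may depend on $G$. Product laws are Markov on every graph, and for iid data the criterion is the ordinary excess risk.

\begin{definition}
Consider a sequence of graphs whose number of sites $n$ tends to infinity. A class $\F$ is \emph{field learnable} on this sequence if $V_G(\F)\to0$ along it.
\end{definition}

Our first lower bound applies to every nontrivial class. Its proof, in Appendix~\ref{app:lower}, uses only Ising models on $G$.

\begin{theorem}\label{thm:ising}
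If $\F$ contains two distinct functions, then $V_G(\F)\ge L(G)/(40n)$ for every graph $G$.
\end{theorem}

The matching upper bound rests on two short lemmas.

\begin{lemma}\label{lem:orth}
Suppose that $\E D_t^2\le\sigma^2$ for all $t$, and that $\E D_sD_t=0$ whenever $s\ne t$ are non-adjacent. Then $\E(\sum_tD_t)^2\le\sigma^2L(G)^2$.
\end{lemma}
\begin{proof}
Let $e_1,\dots,e_n$ be the standard basis of $\R^n$. The vectors $\big(D_t/\sigma,\ (1-\E D_t^2/\sigma^2)^{1/2}e_t\big)$ in $L^2\oplus\R^n$ form an orthonormal representation of $G$.
\end{proof}

\begin{lemma}\label{lem:anchor}
Let $\pp$ be Markov on $G$ and fix $I\subseteq[n]$. Let $A_1,\dots,A_N\subseteq\Z$ be sets that depend measurably on $(Z_t)_{t\in I}$ only. Then
\[
\E\max_j|\Pemp(A_j)-\Pave(A_j)|\le\frac{|I|}{n}+\frac{\sqrt N\,L(G)}{2n}.
\]
\end{lemma}
\begin{proof}
Fix $j$. Put $D_t=1_{A_j}(Z_t)-P_t(A_j)$ for $t\notin I$, and $D_t=0$ for $t\in I$. Then $\E[D_t\mid Z_{-t}]=0$ and $\E D_t^2\le1/4$. If $t\notin I$ and $s\ne t$ is not adjacent to $t$, then $D_s$ is a function of $Z_{-t}$, so $\E D_sD_t=0$. By Lemma~\ref{lem:orth}, $\E(\sum_tD_t)^2\le L(G)^2/4$. Bound the maximum over $j$ by the root of the sum of squares. The sites in $I$ contribute at most $|I|/n$.
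\end{proof}

\begin{theorem}\label{thm:finite}
For every finite class and every graph, ERM achieves $V_G(\F)\le\sqrt{|\F|}\,L(G)/n$.
\end{theorem}
\begin{proof}
The excess risk of ERM is at most $2\sup_{f}|\ell(\Pemp,f)-\ell(\Pave,f)|$. Apply Lemma~\ref{lem:anchor}, with $I$ empty, to the error sets of the functions in $\F$.
\end{proof}

In time, the past of a site can steer later observations. In a field, $P_t$ already conditions on every other site, so Lemma~\ref{lem:anchor} lets us look at part of the sample almost for free. This is what makes halfspaces learnable.

\begin{theorem}\label{thm:half}
Let $\F$ be the class of affine halfspaces in $\R^d$. For every graph, ERM achieves
\[
V_G(\F)\le C_d\,\big(L(G)/n\big)^{1/(d^2+d+1)},
\]
where $C_d$ depends only on $d$.
\end{theorem}
\begin{proof}
Write $\tilde x=(x,1)$, and let $f_w(x)=+1$ exactly when $\langle w,\tilde x\rangle\ge0$. Draw $m$ sites uniformly with replacement, independently of the data, and call their inputs \emph{anchors}. In $\R^{d+1}$ consider the coordinate hyperplanes and the hyperplanes $\tilde x^\perp$ for anchors $x$. The lines cut out by $d$ independent hyperplanes of this list contain at most $2(m+d+1)^d$ unit vectors. For each set $R$ of at most $d+1$ of these vectors, put $w_R=\sum_{r\in R}r$ and
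\[
\Delta_R=\{(x,y):\ \langle r,\tilde x\rangle>0>\langle r',\tilde x\rangle\text{ for some }r,r'\in R\}.
\]

Fix $w$. The smallest closed face of the arrangement that contains $w$ is a pointed cone. By Carath\'eodory's theorem, $w$ is a strictly positive combination of a set $R$ of at most $d+1$ extreme rays of this cone. For this $R$, the set $\Delta_R$ contains no anchor, and $f_w=f_{w_R}$ outside $\Delta_R$.

Let $\Xi$ be the maximum of $|\Pemp(A)-\Pave(A)|$ over all the sets $\Delta_R$ and the error sets of all the $f_{w_R}$. There are $N\le C_dm^{d(d+1)}$ such sets. By the previous paragraph,
\[
\sup_w|\ell(\Pemp,f_w)-\ell(\Pave,f_w)|\le2\,\Xi+2\max\{\Pemp(\Delta_R):\Delta_R\text{ contains no anchor}\}.
\]
Lemma~\ref{lem:anchor} bounds $\E\,\Xi$. Given the data, the sampled observations are iid from $\Pemp$, and all possible sets $\Delta_R$ lie in one family whose VC dimension depends only on $d$. By \eqref{eq:vc}, the last maximum therefore has expectation at most $C_d/\sqrt m$.

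With $\epsilon=L(G)/n$, the excess risk of ERM is thus at most $C_d(m/n+m^{d(d+1)/2}\epsilon+m^{-1/2})$. Take $m=\lceil\epsilon^{-2/(d^2+d+1)}\rceil$, and note that $1/n\le\epsilon^2$ by \eqref{eq:sandwich}.
\end{proof}

\section{Online Learnable Classes on Networks}\label{sec:little}

We turn to classes with no geometric structure. The coding method gives a general upper bound.

\begin{theorem}\label{thm:coding}
If $1\le\vcdim(\F)<\infty$, then ERM achieves $V_G(\F)\le C\sqrt{\vcdim(\F)\,\chi(G)/n}$.
\end{theorem}
\begin{proof}
Fix a color class $U$ of an optimal coloring, and condition on the sites outside $U$. Each $Z_t$ with $t\in U$ then has law $P_t$ and is independent of the other sites in $U$ jointly. Hence these sites are mutually independent. Apply \eqref{eq:vc} to each color class, and use $\sum_U\sqrt{|U|}\le\sqrt{n\chi(G)}$.
\end{proof}

The chromatic number can be far larger than $\bar\vartheta(G)$. In view of Theorems~\ref{thm:DT} and~\ref{thm:half}, one might expect to replace it by $\bar\vartheta(G)$, at least for online learnable classes. Our main example rules this out.

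\begin{theorem}\label{thm:main}
For every $k\ge0$ there is a class $\F_k$ on a countable input space such that $\ldim(\F_k)\le7k+3$ and
\[
V_G(\F_k)\ge\frac16\qquad\text{for every graph $G$ with }\hole(G)\le k.
\]
\end{theorem}

The proof is in Appendices~\ref{app:group} and~\ref{app:lower}. Its idea is as follows. Given the rest of the field, each site can take its observed value or one of two unobserved alternatives. The sample says nothing about the label of any alternative. However, the set of all alternatives is rigid: a few of its members nearly determine the rest. A class of small Littlestone dimension can therefore contain, for each sample, a function that labels all the alternatives correctly.

We can now compare field learnability with online learnability.

\begin{corollary}\label{cor:main}
Consider a sequence of graphs with $n\to\infty$.
\begin{enumerate}
\item If $\bar\vartheta(G)\ne o(n)$, no class with two distinct functions is field learnable.
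\item If $\bar\vartheta(G)=o(n)$, finite classes and halfspaces are field learnable.
\item If $\chi(G)=o(n)$, the field learnable classes are those of finite VC dimension.
\end{enumerate}
Consequently, field learnability and online learnability coincide on no sequence of graphs. Moreover, there is a sequence on which halfspaces in every fixed dimension are field learnable while a class of Littlestone dimension at most $10$ is not.
\end{corollary}
\begin{proof}
The numbered claims follow from \eqref{eq:sandwich} and Theorems~\ref{thm:ising}, \ref{thm:finite}, \ref{thm:half} and~\ref{thm:coding}. The necessity in the third holds because iid laws are Markov on every graph. In the first case some online learnable class is not field learnable, and in the second some field learnable class is not online learnable.

For the last claim, let $p$ be prime and let the $n=p^2$ sites be the points of $\mathbb F_p^2$. Let $A$ be the symmetric zero-one matrix of the relation $b+b'=aa'$ between $(a,b)$ and $(a',b')$. Join distinct sites in $G$ when they are \emph{not} related. Two distinct sites are related to exactly one common site if their first coordinates differ, and to none otherwise. Hence $\hole(G)\le1$, and $V_G(\F_1)\ge1/6$.

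The same count gives $A\one=p\one$ and $A^2\preceq pI+\one\one^\top$. Thus $\|\one\one^\top-pA\|\le p^{3/2}$. If $B$ is the Gram matrix of an orthonormal representation of $G$, then $\operatorname{tr}(BA)=\operatorname{tr}A\le n$, so
\[
\one^\top B\one=\operatorname{tr}\big(B(\one\one^\top-pA)\big)+p\operatorname{tr}(BA)\le np^{3/2}+np\le2n^{7/4}.
\]
Therefore $L(G)/n\le\sqrt2\,n^{-1/8}$, and Theorem~\ref{thm:half} applies.
\end{proof}

\subsection{Examples}

\textbf{Complete Graph.} Every joint law is Markov on the complete graph, and $L(G)=n$. So if the conditional laws in Theorem~\ref{thm:DT} may also depend on the future, even two functions have minimax risk at least $1/40$ at every sample size.

\textbf{Disjoint Cliques.} Let $G$ consist of $n/q$ cliques of size $q$. Using one vector for each clique, together with \eqref{eq:sandwich}, gives $L(G)=\sqrt{nq}$. Every fixed nontrivial VC class then has rate $\Theta(\sqrt{q/n})$, so each clique is worth one observation.

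\textbf{Random Graph.} Include each edge independently with probability $1/2$. The following statements hold with probability tending to one. The adjacency matrix $A$ has least eigenvalue at least $-C\sqrt n$ \cite{FK}. Hence $I+A/(C\sqrt n)$ is the Gram matrix of an orthonormal representation, and $L(G)=\Omega(n^{3/4})$. Also $\bar\vartheta(G)=O(\sqrt n)$ \cite{Juhasz}. Every fixed nontrivial finite class therefore has rate $\Theta(n^{-1/4})$.

Next, $\chi(G)=O(n/\log n)$ \cite{GM}, and a union bound gives $\hole(G)\le2\log_2n$. By Theorem~\ref{thm:coding}, all classes of dimension $o(\log n)$ have vanishing risk. By Theorem~\ref{thm:main}, some class of Littlestone dimension $O(\log n)$ has risk at least $1/6$. So the coding bound locates the critical dimension up to a constant factor. On a random graph it is of order $\log n$, whereas in Theorem~\ref{thm:DT} it is of order $n$.

\section{Competing with a Fixed Function}\label{sec:fixed}

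The lower bound in Theorem~\ref{thm:DT} is proved with noise-free labels. Ours cannot be. If the comparator is fixed before the data are drawn, the graph plays no role at all.

\begin{theorem}\label{thm:fixed}
Let $1\le\nu=\vcdim(\F)\le n$. There is a randomized rule with values in $\F$ such that, for every joint law,
\[
\E\,\ell(\Pave,\fhat)\le\inf_{f\in\F}\E\,\ell(\Pave,f)+C(\nu/n)^{1/3}.
\]
In particular, its risk is at most $C(\nu/n)^{1/3}$ when the labels are given by a member of $\F$.
\end{theorem}
\begin{proof}
Run ERM on $m$ sites drawn uniformly with replacement. Condition on these sites. At any other site $t$, the output is a function of $Z_{-t}$, so its expected loss on $Z_t$ equals $\E\,\ell(P_t,\fhat)$. Hence $\E\,\ell(\Pave,\fhat)\le\E\,\ell(\Pemp,\fhat)+m/n$. By \eqref{eq:vc}, applied given the data, $\E\,\ell(\Pemp,\fhat)\le\E\,\ell(\Pemp,f)+C\sqrt{\nu/m}$ for each $f\in\F$. Finally, $\E\,\ell(\Pemp,f)=\E\,\ell(\Pave,f)$. Take $m=\lceil\nu^{1/3}n^{2/3}\rceil$.
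\end{proof}

\section{The Regression Setting}\label{sec:reg}

The lower bounds carry over to labels in $[-1,1]$ with absolute loss. Suppose that the label takes only two values, at distance $\delta$. A prediction can be clipped to the interval between them without increasing its loss. Its loss is then $\delta$ times the error of a randomized choice between the two values.

It follows that $V_G(\F)\ge\delta L(G)/(40n)$ whenever two functions of $\F$ differ by $\delta$ at some input. The class $\F_k$ has minimax risk at least $1/3$ when $\hole(G)\le k$. For finite classes, the proof of Theorem~\ref{thm:finite} gives the upper bound $2\sqrt{|\F|}\,L(G)/n$, since the losses lie in $[0,2]$.

\section{Conclusion}

The equivalence between process learnability and online learnability depends on the order of time. On networks, a semidefinite parameter decides whether anything can be learned, and finite Littlestone dimension gives no further guarantee.

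Three questions remain open. First, we have not characterized the graph sequences on which every VC class is learnable. Sublinear chromatic number is sufficient, and $\hole(G)\to\infty$ is necessary. Second, the fields in Theorem~\ref{thm:main} have hard constraints, and we do not know whether strictly positive fields would do. Third, we have not determined the best exponent in Theorem~\ref{thm:half}.

\appendix

\section{A Rigid Field on Every Graph}\label{app:group}

We first attach a finite group to $G$, and then read a Markov field off its cosets.

\subsection{The Group}

For a group $\Gamma$ with generators $g_1,\dots,g_n$ and for $J\subseteq[n]$, let $\Gamma_J$ be the subgroup generated by $\{g_j:j\in J\}$. Suppose that each $J$ admits an endomorphism $\rho_J$ that fixes these generators and sends the others to $1$. Then $\rho_J\rho_K=\rho_{J\cap K}$, and $\Gamma_J$ is the set of fixed points of $\rho_J$. Hence
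\[
\Gamma_J\cap\Gamma_K=\Gamma_{J\cap K},\qquad\rho_J(\Gamma_K)\subseteq\Gamma_K .
\]
Each element $h$ therefore has a \emph{support} $\supp h$, the smallest $J$ with $h\in\Gamma_J$. We write $[\alpha,\beta]=\alpha^{-1}\beta^{-1}\alpha\beta$.

\begin{lemma}\label{lem:group}
For every graph $G$ on $[n]$ there is a finite group $\Gamma$, generated by elements $g_1,\dots,g_n$ of order three, with the following properties.
\begin{enumerate}
\item[(a)] If $s$ and $t$ are non-adjacent, then $g_s$ and $g_t$ commute.
\item[(b)] The endomorphism $\rho_J$ exists for every $J\subseteq[n]$.
\item[(c)] If $r<s$ are adjacent, the four commutators $[g_r^i,g_s^j]$ with $i,j\in\{1,2\}$ are distinct and nontrivial.
\item[(d)] If $h$ and $c$ commute and have disjoint supports, no edge of $G$ joins $\supp h$ to $\supp c$.
\end{enumerate}
\end{lemma}
\begin{proof}
We use induction on $n$, starting from the trivial group. Let $\Gamma'$ be the group for the first $n-1$ sites, and let $B\subseteq[n-1]$ be the set of non-neighbors of $n$. The group $\Gamma'$ acts on the coset space $\Lambda=\Gamma'/\Gamma'_B$, whose base point we call $o$. It therefore acts on the vector space $\mathbb F_3^\Lambda$, with basis $(\delta_\lambda)_{\lambda\in\Lambda}$. Define
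\[
\Gamma=\mathbb F_3^\Lambda\rtimes\Gamma',\qquad(\phi,x)(\psi,y)=(\phi+x\psi,xy),\qquad g_n=(\delta_o,1),
\]
and identify $x\in\Gamma'$ with $(0,x)$. For $J\subseteq[n-1]$, the subgroup $\Gamma_{J\cup\{n\}}$ consists of the pairs $(\phi,x)$ such that $x\in\Gamma'_J$ and $\phi$ vanishes outside the orbit $\Gamma'_Jo$. In particular, $g_1,\dots,g_n$ generate $\Gamma$.

Property (a) holds because $\Gamma'_B$ fixes $o$.

For (b), let $J\subseteq[n-1]$. Since $\rho_J(\Gamma'_B)\subseteq\Gamma'_B$, the rule $\delta_{xo}\mapsto\delta_{\rho_J(x)o}$ defines a linear map $\pi$, and $\pi(x\phi)=\rho_J(x)\pi(\phi)$. The maps $(\phi,x)\mapsto(0,\rho_Jx)$ and $(\phi,x)\mapsto(\pi\phi,\rho_Jx)$ are the required endomorphisms for $J$ and for $J\cup\{n\}$.

For (c), only the case $s=n$ is new. Here $r\notin B$, so the points $o$, $g_ro$ and $g_r^2o$ are distinct. The commutator $[g_r^i,g_n^j]$ equals $(j\delta_o-j\delta_{g_r^{-i}o},1)$. It is nontrivial, and it determines $i$ and $j$.

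For (d), put $K=\supp c$. By symmetry we may assume that $n\notin K$. Let $J=\supp h\setminus\{n\}$, and let $J_0$ be the set of sites in $J$ with no neighbor in $K$. Write $h=(\phi,h')$. Commutation says that $h'c=ch'$ and $c\phi=\phi$. By induction, $h'\in\Gamma'_{J_0}$, which settles the case $\phi=0$.

Otherwise, take any point $xo$ at which $\phi$ is nonzero, with $x\in\Gamma'_J$. Since $c\phi=\phi$, we have $cxo=x_1o$ for some $x_1\in\Gamma'_J$. That is,
\[
x_1^{-1}cx\in\Gamma'_B .
\]
Applying $\rho_K$ gives $c\in\Gamma'_B$, so $n$ has no neighbor in $K$. Applying $\rho_J$ gives $x_1^{-1}x\in\Gamma'_B$, and hence $x^{-1}cx\in\Gamma'_B$. This last element is fixed by $\rho_B$, so $x^{-1}cx=\bar x^{-1}c\bar x$, where $\bar x=\rho_B(x)$. Thus $x\bar x^{-1}\in\Gamma'_J$ commutes with $c$, and by induction it lies in $\Gamma'_{J_0}$. It follows that $xo=x\bar x^{-1}o\in\Gamma'_{J_0}o$. This holds at every point where $\phi$ is nonzero, so $h\in\Gamma_{J_0\cup\{n\}}$.
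\end{proof}

\subsection{The Field}

Abbreviate $\Gamma_{[n]\setminus\{t\}}$ to $\Gamma_{-t}$, and $\rho_{[n]\setminus\{t\}}$ to $\rho_{-t}$. A \emph{value at site $t$} is a left coset of $\Gamma_{-t}$. Values at different sites are regarded as distinct. For $\gamma\in\Gamma$, define the observed values and their alternatives by
\[
O(\gamma)=\{\gamma\Gamma_{-t}:t\in[n]\},\qquad
T(\gamma)=\{\gamma g_t^i\Gamma_{-t}:t\in[n],\ i\in\{1,2\}\}.
\]
Since $g_t$ and $g_t^2$ lie outside $\Gamma_{-t}$, these sets are disjoint. They contain one and two values at each site, respectively.

\begin{lemma}\label{lem:field}
Let $\gamma$ be uniform on $\Gamma$, and put $W_t=\gamma\Gamma_{-t}$. Then $(W_t)$ is Markov on $G$. Given the other sites, $W_t$ is uniform on the three values $\gamma g_t^i\Gamma_{-t}$, $i=0,1,2$.
\end{lemma}
\begin{proof}
Knowing $W_s$ for all $s\in S$ amounts to knowing the coset $\gamma\Gamma_{[n]\setminus S}$. Taking $S=[n]\setminus\{t\}$ gives the stated conditional law. The neighbors of $t$ determine $\gamma$ up to right multiplication by $g_t$ and by generators $g_s$ with $s$ not adjacent to $t$. By property (a), these multiplications preserve the set of three values.
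\end{proof}

\begin{lemma}\label{lem:rigid}
Let $v,w\in T(\gamma)$ be values at adjacent sites $r$ and $s$, and let $\gamma'\in\Gamma$.
\begin{enumerate}
\item The set $O(\gamma')$ does not contain both $v$ and $w$.
\item If $v,w\in T(\gamma')$, then $\gamma'\in\gamma\Gamma_J$, where $J$ consists of the sites other than $r,s$ that are adjacent to neither.
\end{enumerate}
\end{lemma}
\begin{proof}
After a left translation we may assume that $\gamma=1$, and we may take $r<s$. Write $v=\alpha\Gamma_{-r}$ and $w=\beta\Gamma_{-s}$, where $\alpha$ and $\beta$ are nontrivial powers of $g_r$ and $g_s$. Suppose that
\[
v=\gamma'\alpha_1\Gamma_{-r},\qquad w=\gamma'\beta_1\Gamma_{-s},
\]
where $\alpha_1$ and $\beta_1$ are powers of $g_r$ and $g_s$, possibly trivial. The element $\alpha^{-1}\gamma'\alpha_1$ lies in $\Gamma_{-r}$, so it equals its image under $\rho_{-r}$. The same reasoning applies at $s$. Therefore
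\[
\gamma'=\alpha\,\rho_{-r}(\gamma')\,\alpha_1^{-1}=\beta\,\rho_{-s}(\gamma')\,\beta_1^{-1}.
\]
Put $h=\rho_{-r}\rho_{-s}(\gamma')$. Applying $\rho_{-r}$ and $\rho_{-s}$ to these identities and substituting back gives
\[
\gamma'=\alpha\beta\,h\,(\alpha_1\beta_1)^{-1}=\beta\alpha\,h\,(\beta_1\alpha_1)^{-1},
\]
and hence $[\alpha,\beta]\,h=h\,[\alpha_1,\beta_1]$. Applying $\rho_{\{r,s\}}$ shows that $[\alpha,\beta]=[\alpha_1,\beta_1]$. By property (c), $\alpha_1=\alpha$ and $\beta_1=\beta$. In particular neither is trivial, which proves the first claim.

The commutator $[\alpha,\beta]$ is nontrivial and is sent to $1$ by both $\rho_{\{r\}}$ and $\rho_{\{s\}}$. Its support is therefore $\{r,s\}$. It commutes with $h$, whose support avoids $r$ and $s$. By property (d), $h\in\Gamma_J$. Then $h$ commutes with $\alpha$ and $\beta$, so $\gamma'=h$.
\end{proof}

\section{Proofs of Lower Bounds}\label{app:lower}

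\begin{proof}[Proof of Theorem~\ref{thm:ising}]
Let every input equal one point $x$ at which two functions of $\F$ disagree. Write $L=L(G)$, and choose an orthonormal representation with $\|\sum_tu_t\|=L$. Let $Y_1,\dots,Y_n$ be independent fair signs, and let $\xi$ be an independent standard Gaussian vector. With $\beta=1/4$, put
\[
a=\beta\sum_tY_tu_t+\xi .
\]
The conditional law of $Y$ given $a$ is
\[
\pp_a(y)\ \propto\ \exp\Big(\beta\sum_t\langle a,u_t\rangle y_t-\beta^2\sum_{s<t}\langle u_s,u_t\rangle y_sy_t\Big).
\]
This is an Ising model on $G$. We use the marginal law of $a$ as a prior on these models. Under $\pp_a$, the mean of $Y_t$ given the other labels is
\[
m_t=\tanh\Big(\beta\langle a,u_t\rangle-\beta^2\sum_{s\ne t}\langle u_s,u_t\rangle Y_s\Big)=\tanh\big(\beta\langle\xi,u_t\rangle+\beta^2Y_t\big).
\]
Let $M=\frac1n\sum_tm_t$. Then $\ell(\Pave,f)=(1-f(x)M)/2$, and the best function in $\F$ has risk $(1-|M|)/2$. A rule sees only $Y$. Consequently
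\begin{equation}\label{eq:bayes}
V_G(\F)\ge\tfrac12\Big(\E|M|-\E\big|\E[M\mid Y]\big|\Big).
\end{equation}

Since $\tanh$ is odd, increasing and $1$-Lipschitz, we have $\E[m_t\mid Y]=\mu Y_t$ for a constant $\mu\in[0,\beta^2]$. The subtracted term in \eqref{eq:bayes} is therefore at most $\beta^2/\sqrt n\le\beta^2L/n$.

Next, $\E m_t=0$, and the common value of $\E m_t^2$ is at most $\sigma^2=\beta^2+\beta^4$. At distinct non-adjacent sites, $m_s$ and $m_t$ are independent. Lemma~\ref{lem:orth} gives $\E M^2\le\sigma^2L^2/n^2$.

The variable $\zeta=\langle\xi,\sum_tu_t\rangle/L$ is standard Gaussian. Gaussian integration by parts, with $\tanh'=1-\tanh^2$, gives
\[
\E[M\zeta]=\beta\,(1-\E m_1^2)\,\frac Ln\ge\beta(1-\sigma^2)\frac Ln .
\]
Two applications of the Cauchy--Schwarz inequality give
\[
(\E[M\zeta])^2\le\E|M|\cdot\E[|M|\zeta^2]\le\E|M|\sqrt{3\,\E M^2}.
\]
Hence
\[
\E|M|\ge\frac{\beta^2(1-\sigma^2)^2}{\sqrt3\,\sigma}\cdot\frac Ln\ge0.12\,\frac Ln .
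\]
The right side of \eqref{eq:bayes} is thus at least $\frac12(0.12-0.0625)L/n\ge L/(40n)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $G$ with $\hole(G)\le k$, and use the notation of Appendix~\ref{app:group}.

\medskip\noindent\textbf{The class.}
Let $b=(b_{\gamma,v})$ be a vector of signs, indexed by the pairs with $\gamma\in\Gamma$ and $v\in T(\gamma)$. To each value $u$ attach the input and label
\[
x_u(b)=\Big(u,\ \big(b_{\gamma,v}:\ u\notin O(\gamma)\cup\{v\}\big)\Big),\qquad
y_u(b)=\prod_{\gamma:\ u\in T(\gamma)}b_{\gamma,u}.
\]
Let $f_{b,\gamma}$ equal $+1$ on the set
\[
\{x_u(b):\ u\in T(\gamma),\ y_u(b)=+1\},
\]
and $-1$ everywhere else. Carry out this construction for every graph with $\hole(G)\le k$, on disjoint finite sets of inputs. Let $\X$ be the union of these sets, and let $\F_k$ consist of all the functions $f_{b,\gamma}$.

\medskip\noindent\textbf{The risk.}
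Let $\pp_b$ be the law of $Z_t=(x_{W_t}(b),y_{W_t}(b))$, $t\in[n]$. This relabels the field of Lemma~\ref{lem:field} injectively, so it is Markov on $G$. As a prior, draw $b$ uniformly and independently of $\gamma$.

Condition on $\gamma$, and fix $v\in T(\gamma)$. Reversing the sign of $b_{\gamma,v}$ changes neither the sample nor the input $x_v(b)$, but it reverses $y_v(b)$. Every rule therefore misclassifies $(x_v(b),y_v(b))$ with probability $1/2$. The alternatives carry two thirds of the mass of $\Pave$, so
\[
\E\,\ell(\Pave,\fhat)\ge1/3 .
\]
The function $f_{b,\gamma}$ is correct on all the alternatives. It predicts $-1$ on the observed inputs, each of whose labels is a fair sign. Hence $\E\,\ell(\Pave,f_{b,\gamma})=1/6$, and $V_G(\F_k)\ge1/6$.

\medskip\noindent\textbf{The Littlestone dimension.}
We use the closure algorithm \cite{HSW}. It predicts $+1$ at $x$ exactly when every function in $\F_k$ that is positive at all previous mistakes is positive at $x$. Suppose that the labels come from $f_{b,\gamma}$. The algorithm errs only at positive inputs, and never twice at the same input. Its mistakes so far therefore correspond to a set $S\subseteq T(\gamma)$.

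Call a site \emph{marked} if it has a value in $S$. Let $U$ be the set of marked sites that have a marked neighbor. Let $D$ be the set of sites outside $U$ that have no neighbor in $U$. As the algorithm runs, $U$ grows and $D$ shrinks.

Suppose that at least $4k+3$ mistakes have occurred. Then at least $2k+2$ sites are marked. At most $k$ of them lie outside $U$, since otherwise $k+1$ of these would have no edge to $k+1$ other marked sites. So $|U|>k$, and therefore $|D|\le k$.

Let $f_{b',\gamma'}$ be positive at all these mistakes. It belongs to the same graph $G$, and we claim that
\begin{equation}\label{eq:pin}
b'=b\qquad\text{and}\qquad\gamma'\in\gamma\Gamma_D .
\end{equation}
Indeed, $x_u(b')=x_u(b)$ for every $u\in S$. If $b$ and $b'$ differed at a coordinate $(\gamma_1,v)$, this would force $S\subseteq O(\gamma_1)\cup\{v\}$. Then $O(\gamma_1)$ would contain members of $T(\gamma)$ at $4k+2\ge2k+2$ distinct sites. Two of these sites are adjacent because $\hole(G)\le k$, which contradicts the first part of Lemma~\ref{lem:rigid}. For the second assertion of \eqref{eq:pin}, note that $S\subseteq T(\gamma')$. Apply the second part of that lemma to every edge between marked sites, and intersect the resulting cosets.

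Now suppose that the algorithm errs at $x_u(b)$, where $u$ is a value at site $t$. From the $(4k+3)$rd mistake onward, $D$ stays inside a fixed set of at most $k$ sites. So the case $t\in D$ accounts for at most $2k$ further mistakes.

If $t\notin D$, then $t$ must have a neighbor in $D$. Otherwise $\Gamma_D$ would lie in $\Gamma_{-t}$ and commute with $g_t$. This would give $u\in T(\gamma')$ for every $\gamma'\in\gamma\Gamma_D$, and by \eqref{eq:pin} the prediction would have been correct. Having a neighbor in $D$, the site $t$ is outside $U$. Being outside $D$ as well, it has a neighbor in $U$. After this mistake, $t$ joins $U$ and its neighbor in $D$ leaves $D$. This can happen at most $k$ times.

The algorithm thus makes at most $(4k+3)+2k+k$ mistakes, and $\ldim(\F_k)\le7k+3$.
\end{proof}

\end{document}
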